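# Online Bandit Submodular Maximization under Unknown Matroids with Logarithmic Sampling Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of agents that maximizes an adversarial sequence of monotone submodular functions under a matroid constraint that none of them knows. The agents can find out whether a joint action is feasible only by executing it. An infeasible action earns nothing and counts as a sampling violation. For an arbitrary matroid on $N$ actions, we give a bandit algorithm with $(1-1/e)$-regret at most $\mathrm{poly}(N)\sqrt{T\log T}$ and at most $\mathrm{poly}(N)\log T$ violations. The violation bound holds uniformly over the curvature of the objectives, including modular objectives, for which the benchmark is the exact optimum. The main tool is a method for adversarial online linear optimization that consults its constraint set only $\mathrm{poly}(N)\log T$ times over the whole horizon. We also prove that the logarithm is necessary. Unless $T$ is doubly exponential in $N$, every algorithm with a constant approximation ratio and regret $T^{1-\Omega(1)}$ commits $\Omega(N\log T/\log\log T)$ violations.

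## 1 Introduction

Many problems in sensing, allocation and multi-agent coordination amount to maximizing a monotone submodular function over a matroid. Offline, the ratio $1-1/e$ can be attained in polynomial time [2, 3] and cannot be improved unless $\mathrm P=\mathrm{NP}$ [4]. In the online version [5], the objective changes in every round, and performance is measured by the regret against $1-1/e$ times the best fixed decision.

Under bandit feedback the agents must explore, and exploration can break the constraint. Zhang et al. [6] showed that the multi-linear extension cannot in general be estimated without bias from feasible samples. They introduced the *responsive* model, in which infeasible samples earn no reward. Du et al. [1] made the number of such samples a second performance measure. For a known partition matroid, they obtain $\mathcal O(T^{8/9})$ regret with $\mathcal O(T^{7/9})$ violations, and they show that this count cannot be improved within their class of rounding schemes. They name hard feasibility and more general constraints as the next goals.

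When the constraint is known, violations can be avoided altogether. This was shown for partition matroids in [7] and for general matroids by Wan and Zhang [8]. The regret bound $\mathcal O((Nr^2)^{1/3}T^{2/3})$ for rank $r$ is given in [9]. For general matroids, however, these algorithms rely on an independence oracle that can be called free of charge throughout the horizon. If the coupling among the agents comes from interference, shared capacity or connectivity, the only available oracle may be the system itself. Every call is then a potential violation. Work on safe bandits, such as [11], treats unknown constraints given by a few linear parameters. A matroid has no such description, and its rank function cannot even be learned within a constant factor from polynomially many examples [18].

A natural remedy is to change the decision rarely. Follow the Lazy Leader [12] attains $\mathcal O(\sqrt T)$ regret for linear rewards with $\mathcal O(\sqrt T)$ oracle calls. This route goes no further, because $\mathcal O(\sqrt T)$ regret requires $\Omega(\sqrt T)$ switches [13]. The membership-oracle method of [15] makes calls in every round. The oracle-efficient bandit algorithms of [14] make $\widetilde{\mathcal O}(T)$ calls against an adversary, and polylogarithmically many only for stochastic rewards. To the best of our knowledge, no earlier method combines sublinear $(1-1/e)$-regret under an unknown matroid with $\mathrm{poly}(N,\log T)$ violations.

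This paper makes the following contributions.

1. We introduce *certified list learning* (CLL) for adversarial online linear optimization. It has $\mathrm{poly}(N)\sqrt{T\log T}$ regret and makes $\mathrm{poly}(N)\log T$ separation calls in total. Its decisions change in every round, but they stay in the convex hull of a short verified list that is rarely replaced (Theorem 1).
2. For an arbitrary unknown matroid and bandit feedback, we obtain regret $\mathrm{poly}(N)\sqrt{T\log T}$ with $\mathrm{poly}(N)\log T$ violations. The ratio is $1$ for modular objectives (Theorem 2) and $1-1/e$ for submodular objectives (Theorem 3). Theorem 3 also covers every intermediate curvature with the same violation bound.
3. We prove a lower bound that applies to all algorithms. Regret $R$ at any constant ratio forces $\Omega(NL/\log L)$ violations, where $L=\log(T/R)$ (Theorem 4). For modular objectives, ratios below one and $R=T^{1-\Omega(1)}$, this is tight up to the factor $\log L$ (Proposition 1).

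Several ingredients are borrowed. The cutting step of CLL is a projective form of the method of Yamnitsky and Levin [16]. The potential in Section 4, and the device of guessing one optimal element, are those used by Filmus and Ward [17]. The exchange walk is a variant of the processes in [8, 9, 10]. The matroids in the lower bound adapt a construction of Balcan and Harvey [18].

**Notations:** We write $[n]=\{1,\dots,n\}$, $S+b=S\cup\{b\}$ and $S-b=S\setminus\{b\}$. For a set function, $f(b)=f(\{b\})$ and $f(b\mid S)=f(S+b)-f(S)$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf e_j$ is a unit vector. The symbol $\mathrm{poly}(N)$ stands for a polynomial with absolute degree and coefficients. We assume $N\ge2$ and $T\ge3$.

## 2 Problem Statement and Preliminaries

### 2.1 Online Submodular Maximization under an Unknown Matroid

Each agent $i\in[I]$ owns a set $\mathcal A_i$ of actions. These sets partition a ground set $\mathcal A$ of size $N$. The feasible joint actions are the independent sets of a matroid $(\mathcal A,\mathcal I)$, which may couple the agents arbitrarily and is unknown to them.

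Before the first round, an adversary fixes the matroid and normalized monotone submodular functions $f^1,\dots,f^T$ with $f^t(S)\le1$ for $S\in\mathcal I$. In round $t$ the agents execute a set $S^t$ and observe whether $S^t\in\mathcal I$. If so, they receive and observe $f^t(S^t)$. Otherwise they receive nothing and observe no value. The $\alpha$-regret and the cumulative sampling violation are

$$
\mathcal R_T^\alpha=\alpha\,\mathrm{OPT}-\sum_{t=1}^T f^t(S^t)\,\mathbb 1\{S^t\in\mathcal I\},\qquad
\mathcal V_T=\sum_{t=1}^T\mathbb 1\{S^t\notin\mathcal I\},
$$

where $\mathrm{OPT}=\max_{S\in\mathcal I}\sum_t f^t(S)$. Unlike in [1], there are no side queries. Every sample is an executed action.

The agents see the same feedback and share a random seed, which can be distributed once in advance. Each agent can therefore run a copy of any algorithm below and execute $S^t\cap\mathcal A_i$ without further communication.

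**Definition 1 (Curvature).** A function $f$ has curvature at most $c\in[0,1]$ if $f(b\mid S)\ge(1-c)f(b)$ whenever $b\notin S$. We put

$$
\alpha_c=\int_0^1e^{c(z-1)}\,dz .
$$

Every monotone submodular function has curvature at most $1$, and curvature $0$ means that $f$ is modular. We have $\alpha_0=1$ and $\alpha_c=(1-e^{-c})/c$ for $c>0$, which is the classical ratio of [22]. Integrating $x-x^2/2\le1-e^{-x}\le x$ gives

$$
c/3\le 1-\alpha_c\le c/2. \tag{1}
$$

The multi-linear extension $F(\mathbf x)$ is the expected value of $f$ on a set that contains each $b$ independently with probability $x_b$.

### 2.2 Tests and the Matroid Polytope

A *test* is a round in which a set is executed only to learn whether it is independent. If the answer is already known, the agents execute $\emptyset$ in that round instead. In our algorithms, all other rounds execute sets that are certainly independent. Thus only tests cause violations, and $\mathcal V_T\le2^N$ always holds.

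Each algorithm first tests the singletons and discards the loops. This adds at most $N$ to both $\mathcal R_T^\alpha$ and $\mathcal V_T$, so we assume that there are no loops. Let $\mathcal M=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$. We use two classical facts.

- **Membership (Cunningham [19]).** Given a real vector $\mathbf x$, one can either find a linear inequality that is valid for $\mathcal M$ and violated by $\mathbf x$, or write $\mathbf x$ as a convex combination of independent sets. This takes $\mathrm{poly}(N)$ tests and arithmetic operations, independently of $\mathbf x$.
- **Exchange (Brualdi [20]).** For any bases $J$ and $B$ there is a bijection $\pi_{J,B}:J\to B$, equal to the identity on $J\cap B$, such that $B-\pi_{J,B}(b)+b$ is a base for every $b\in J$. It can be found with $|B|^2$ tests and one bipartite matching computation.

### 2.3 Tracking the Best Expert

We use Hedge with a decreasing learning rate [21, Theorem 2.3]. Consider $m\ge2$ experts and any sequence of rewards in $[-G,G]$. After any number $\tau$ of rounds, the total weighted reward of Hedge is at least that of the best expert minus

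$$
4G\sqrt{\tau\ln m}. \tag{2}
$$

## 3 Algorithm with Full-Information Feedback

This section treats linear rewards over a general convex set. The resulting learner is the core of both bandit algorithms in Section 4.

### 3.1 Certified List Learning

Let $\mathcal P$ be a compact convex set with $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}\subseteq\mathcal P\subseteq[0,1]^d$, given by a separation oracle. Put $n=d+1$. In round $t$, the learner outputs $\mathbf x^t\in\mathcal P$ and then receives an affine reward function $g^t$, which may depend on $\mathbf x^t$.

We identify $\mathbf x$ with $(\mathbf x,1)\in\mathbb R^n$, so that affine functions become linear functionals on $\mathbb R^n$. The constant function $1$ becomes the last coordinate, denoted by $\lambda$. A functional is *valid* if it is nonnegative on $\mathcal P$. Let $\mathcal C$ be the cone generated by $\mathcal P\times\{1\}$.

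For $\mathbf v\ne\mathbf 0$, one oracle call either confirms that $\mathbf v\in\mathcal C$ or gives a valid $w$ with $w(\mathbf v)<0$. Indeed, if $\lambda(\mathbf v)>0$ we query $\mathbf v/\lambda(\mathbf v)$. Otherwise one of the valid functionals $x_j$ and $\lambda-x_j$ is negative at $\mathbf v$.

The algorithm keeps track of its lead over each point of $\mathcal P$, which is an affine function of the point. It writes this function as a sum of $n$ linearly independent valid functionals $y_1,\dots,y_n$. This sum certifies that no point of $\mathcal P$ is ahead, including the points that have never been seen.

> **Algorithm 1: Certified list learning (CLL)**
>
> **Input:** A reward bound $G$ and a radius $\rho\in(0,1/4]$. Set $\eta=\frac1{2n}$, $\theta=\frac1{4n^2}$, $\delta=\frac{\rho}{8n^2}$ and $\Delta=\frac{32n^4G}{\rho^2}$.
>
> 1. Initialize $y_j=\Delta x_j/d$ for $j\in[d]$, and $y_n=\Delta\lambda-\sum_{j\le d}y_j$. For epochs $k=1,2,\dots$, execute Lines 2–7.
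>
> *Certification phase*
>
> 2. Let $\mathbf v_1,\dots,\mathbf v_n$ be the basis dual to $y_1,\dots,y_n$, and let $\bar{\mathbf v}=\sum_j\mathbf v_j$. Query the vectors $\bar{\mathbf v}+\sigma\eta\mathbf v_j$ for $j\in[n]$ and $\sigma=\pm1$.
> 3. If one of them is separated by a valid $w=\sum_jw_jy_j$, make a *cut*. Scale $w$ so that its largest coefficient is $w_l=1$. Replace every $y_j$ by $(1-\theta w_j)y_j$, then add $\theta w$ to $y_l$. Return to Line 2.
> 4. Otherwise, let $\bar{\mathbf x}$, $\mathbf x_{j,\sigma}$ and $\mathbf z_{j,\sigma}$ be the points of $\mathcal P$ on the rays through $\bar{\mathbf v}$, $\bar{\mathbf v}+\sigma\eta\mathbf v_j$ and $\bar{\mathbf v}+\sigma\rho\eta\mathbf v_j$, respectively. The *list* is $\mathcal Z_k=\{\mathbf z_{j,\sigma}\}$.
>
> *Online learning phase*
>
> 5. Start a new copy of Hedge on $\mathcal Z_k$, and set $g^{(k)}=0$.
> 6. In each round, output the Hedge-weighted mean $\mathbf x^t$ of the list, receive $g^t$, and add it to $g^{(k)}$. Compute $u=\big(\max_{\mathbf z\in\mathcal Z_k}g^{(k)}(\mathbf z)\big)\lambda-g^{(k)}$. Continue until $\max_j|u(\mathbf v_j)|\ge\delta$.
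> 7. Replace every $y_j$ by $(1+u(\mathbf v_j))y_j$. Then add $\Delta\lambda$ to one $y_l$ with $\lambda(\mathbf v_l)>0$.

The oracle is called only in Line 2. The analysis shows that every cut and every completed epoch increases the determinant of $y_1,\dots,y_n$ by a fixed factor. That determinant cannot be large unless the lead is large, so only logarithmically many such events occur.

### 3.2 Regret Analysis

We first record that all decisions in an epoch are small perturbations of $\bar{\mathbf x}$. Write $\bar\lambda=\lambda(\bar{\mathbf v})$ and $\lambda_{j,\sigma}=\lambda(\bar{\mathbf v}+\sigma\eta\mathbf v_j)$.

**Lemma 1.** *In every learning phase:*

*i) the numbers $\lambda_{j,\sigma}/(2n\bar\lambda)$ form a probability distribution under which $\mathbf x_{j,\sigma}$ has mean $\bar{\mathbf x}$;*

*ii) $\mathbf x^t=(1-2\rho)\bar{\mathbf x}+2\rho\tilde{\mathbf x}^t$, where $\tilde{\mathbf x}^t$ is an explicit convex combination of the points $\mathbf x_{j,\sigma}$.*

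*Proof.* See Appendix I-A.

Let $s=\sum_jy_j$ and $\Lambda=s(\mathbf 0)+\sum_{j\le d}s(\mathbf e_j)$. At any moment, let $K$ be the number of epochs started and $C$ the number of cuts made. During a certification phase we take $u=0$.

**Lemma 2.** *Suppose that $|g^t|\le G$ on the current list in every round. Then the following hold throughout the run.*

*i) For all $\mathbf x\in\mathcal P$,*

$$
K\Delta+\sum_{k\le K}\max_{\mathbf z\in\mathcal Z_k}g^{(k)}(\mathbf z)-\sum_tg^t(\mathbf x)=(s+u)(\mathbf x)\ge\tfrac12s(\mathbf x)\ge0, \tag{3}
$$

*where an epoch with no rounds contributes zero to the first sum.*

*ii)* $\displaystyle\frac{(K-1)\rho^2}{32n^3}+\frac{C}{32n^2}\le n\ln\frac{\Lambda}{\Delta}$.

*Proof.* See Appendix I-B.

**Theorem 1.** *Suppose that $|g^t|\le G$ on $\mathcal P$ for all $t$. Over $T$ rounds, Algorithm 1 starts $K\le1+32n^4\rho^{-2}\ln(3nT)$ epochs, makes $\mathcal O(n^5\rho^{-2}\log(nT))$ oracle calls, and satisfies*

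$$
\max_{\mathbf x\in\mathcal P}\sum_{t=1}^T\big(g^t(\mathbf x)-g^t(\mathbf x^t)\big)\le K\Delta+4G\sqrt{KT\ln(2n)}. \tag{4}
$$

*Inequality (4) also holds under the weaker hypothesis of Lemma 2.*

*Proof.* See Appendix I-C.

**Remark 1.** Theorem 1 is deterministic and uses no matroid structure. By passing gradients to the learner, it applies to online concave maximization as well. It does not conflict with the switching lower bound of [13], because Hedge moves freely within each list.

## 4 Algorithms with Bandit Feedback

We now return to the unknown matroid. Each oracle call of CLL is carried out through tests by Cunningham's algorithm. This also supplies a decomposition of every $\mathbf x_{j,\sigma}$, and hence of $\bar{\mathbf x}$ and $\tilde{\mathbf x}^t$, into independent sets. To *draw from* one of these points means to sample an independent set from its decomposition. Rounds that are not reserved for tests are called *operating rounds*.

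### 4.1 Modular Objectives

For modular objectives, the list itself provides the exploration. Run CLL on $\mathcal M$ with $\rho=1/4$ and $G=8n^2$. In each operating round, toss a fair coin.

- On heads, execute a set drawn from $\tilde{\mathbf x}^t$, and pass $g^t=0$ to CLL.
- On tails, choose $(j,\sigma)$ with probability $\lambda_{j,\sigma}/(2n\bar\lambda)$, and execute a set drawn from $\mathbf x_{j,\sigma}$. If the reward is $R$, pass $g^t=4n^2\bar\lambda\,\sigma R\,y_j$ to CLL.

**Theorem 2.** *For modular objectives and any unknown matroid, this algorithm satisfies*

$$
\mathbb E[\mathcal R_T^{1}]\le\mathrm{poly}(N)\sqrt{T\log T},\qquad \mathbb E[\mathcal V_T]\le\mathrm{poly}(N)\log T .
$$

*Proof.* See Appendix II-A.

The dependence of the regret on $T$ is optimal up to $\sqrt{\log T}$, since rank one is the multi-armed bandit problem.

### 4.2 Submodular Objectives

For submodular objectives, an arbitrary decomposition of $\bar{\mathbf x}$ can have poor value. We therefore mix it by a short exchange walk. To work with bases, add $N$ dummy elements that every objective ignores. The bases of the padded matroid are the sets of size $N$ whose non-dummy part is independent.

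> **Algorithm 2: Exchange sampler**
>
> **Input:** A length $H$, and a distribution $p$ on independent sets with mean $\bar{\mathbf x}$. Each set is padded to a base.
>
> 1. Draw $B\sim p$, and draw $h$ uniformly from $\{0,\dots,H-1\}$.
> 2. Repeat $h$ times: draw $J\sim p$ and a uniform $b\in J$, and replace $B$ by $B-\pi_{J,B}(b)+b$.
> 3. For each non-dummy $b$ with $\bar x_b>0$, draw $J\sim p$ conditioned on $b\in J$, and set $D_b=B-\pi_{J,B}(b)$. If $\bar x_b=0$, set $D_b=\emptyset$.
>
> **Output:** $B$ and the sets $D_b$, with the dummies removed.

The sets $B$ and $D_b+b$ are independent, and $D_b\subseteq B-b$. We reserve exactly $(H+N)N^2$ rounds for the tests of each run. For a function $f$, define

$$
\phi_b(S)=\int_0^1e^{c(z-1)}\,\partial_bF(z\mathbf 1_S)\,dz,\qquad W(f)=\sum_bf(b).
$$

**Lemma 3.** *Let $f$ be normalized, monotone and submodular, with curvature at most $c$. Put $\bar g_b=\mathbb E[\phi_b(D_b)]$. Then:*

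*i) $\alpha_c(1-c)f(b)\le\phi_b(S)\le\alpha_cf(b)$ for all $b$ and $S$;*

*ii) $\mathbb E[\mathbf 1_B]=\bar{\mathbf x}$, and every set $O$ satisfies*

$$
\mathbb E[f(B)]+\langle\bar{\mathbf g},\mathbf 1_O-\bar{\mathbf x}\rangle\ge\alpha_cf(O)-\frac{N}{H}\,c\,W(f).
$$

*Proof.* See Appendix II-B.

Running the sampler in every round would require a number of tests linear in $T$. We instead reuse a fixed pool of samples throughout an epoch. The resulting errors are all proportional to $c$, and guessing one element of the optimum creates a margin that absorbs them.

For $a\in\mathcal A$, let $\mathcal E_a=\{b\ne a:\{a,b\}\in\mathcal I\}$. Let $\mathcal M_a$ be the polytope of the matroid on $\mathcal E_a$ in which $S$ is independent when $S+a\in\mathcal I$.

> **Algorithm 3: Bandit algorithm for an unknown matroid**
>
> **Input:** The horizon $T$ and a curvature bound $c$. Set $\varepsilon=\frac1{48N^2}$, $H=N/\varepsilon$, $\bar K=\lceil1+32N^4\varepsilon^{-2}\ln(3NT)\rceil$, $m=\lceil\varepsilon^{-2}\ln(2\bar K)\rceil$ and $\gamma=\max\{\frac c{6N},T^{-1/3}\}$.
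>
> 1. Test all pairs. For each $a\in\mathcal A$, start a copy $\mathcal L_a$ of CLL on $\mathcal M_a$ with $G=1$ and $\rho=\varepsilon$. Start a master copy of Hedge on $\mathcal A$.
>
> *Certification phase, whenever some $\mathcal L_a$ starts an epoch*
>
> 2. Complete its certification phase. Then run Algorithm 2 independently $m+1$ times at its point $\bar{\mathbf x}$. The output $B_a$ of the first run is the *action sample*. The other $m$ runs form the *query pool*.
>
> *Online learning phase, in each operating round*
>
> 3. For each $a$, form a proposal $P_a^t$. With probability $1-2\varepsilon$ it is $B_a+a$. Otherwise it is $a$ together with a set drawn from the point $\tilde{\mathbf x}^t$ of $\mathcal L_a$.
> 4. With probability $1-\gamma$, draw $a$ from the master's weights and execute $P_a^t$.
> 5. With probability $\gamma/2$, draw $a$ uniformly and execute $P_a^t$. If the reward is $R$, pass $R\,\mathbf e_a$ to the master.
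> 6. With probability $\gamma/2$, draw $(a,b)$ uniformly from $\mathcal A^2$. If $b\notin\mathcal E_a$, execute $\emptyset$. Otherwise take $D_b$ from a uniform member of the query pool of $\mathcal L_a$, and draw $z\in[0,1]$ and $\sigma\in\{\pm1\}$ uniformly. Let $Z$ keep each element of $D_b$ independently with probability $z$. Execute $Z+a+b$ if $\sigma=1$, and $Z+a$ otherwise. If the reward is $R$, pass $\mathbf x\mapsto\sigma e^{c(z-1)}R\,x_b$ to $\mathcal L_a$.

Exactly one of Lines 4–6 is executed in each operating round. A learner advances only when something is passed to it. If $\mathcal E_a=\emptyset$, then $\mathcal L_a$ is omitted and $P_a^t=\{a\}$.

### 4.3 Regret and Violation Analysis

**Theorem 3.** *Let the matroid be arbitrary and unknown, and let every $f^t$ be normalized, monotone and submodular, with curvature at most $c$. With probability one, Algorithm 3 satisfies*

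$$
\mathcal V_T\le\mathrm{poly}(N)\log T .
$$

*Moreover,*

$$
\mathbb E[\mathcal R_T^{\alpha_c}]\le\mathrm{poly}(N)\sqrt{\log T}\,\min\big\{\sqrt{T/c},\;T^{2/3}\big\}.
$$

*The polynomials do not depend on $c$. In particular, the choice $c=1$ gives $(1-1/e)$-regret at most $\mathrm{poly}(N)\sqrt{T\log T}$ for all monotone submodular objectives.*

*Proof.* See Appendix II-C.

**Remark 2.** Algorithm 3 uses a number of real arithmetic operations that is polynomial in $N$ and $T$. The degree in $N$ is large, and we have not optimized it. Our bounds therefore improve on [1, 8, 9] in what they require the agents to know and in the growth of the regret with $T$, but not in their dependence on $N$.

## 5 Lower Bounding the Sampling Violation

The lower bound in [1] concerns a particular class of algorithms. The next theorem holds for every algorithm, even if each $f^t$ is fully revealed after round $t$.

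**Theorem 4.** *For every $\alpha\in(0,1]$ there are constants $c_\alpha,C_\alpha>0$ with the following property. Let $R\ge1$, $T\ge C_\alpha R$, $L=\ln(T/R)$ and $N\ge C_\alpha\ln L$. Suppose that an algorithm has $\mathbb E[\mathcal R_T^\alpha]\le R$ for all matroids on $N$ elements and all sequences of modular objectives. Then, on one such instance,*

$$
\mathbb E[\mathcal V_T]\ge c_\alpha\frac{NL}{\ln L}.
$$

*Proof.* See Appendix III-A.

Some condition like $N\ge C_\alpha\ln L$ is unavoidable, since $2^N$ tests reveal the whole matroid. For horizons between a polynomial and a double exponential in $N$, Theorems 3 and 4 show that the optimal number of violations is $\log T$, up to factors polynomial in $N$. For modular objectives, a multiplicative form of Follow the Lazy Leader [12] nearly matches the dependence on $N$ as well.

**Proposition 1.** *For modular objectives and any $\varepsilon\in(0,1/2)$, there is a bandit algorithm with $\mathbb E[\mathcal R_T^{1-2\varepsilon}]=\mathcal O(N^2\varepsilon^{-2}\log T)$ and $\mathcal V_T=\mathcal O(N\varepsilon^{-1}\log T)$.*

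*Proof.* See Appendix III-B.

## 6 Conclusion

When the constraint can be learned only by acting, logarithmically many sampling violations are necessary and sufficient for online submodular maximization over a matroid. This holds at the ratio $1-1/e$, under bandit feedback, and against an arbitrary oblivious sequence of objectives. For submodular objectives, a polynomial gap in $N$ remains between Theorems 3 and 4. It would also be of interest to treat noisy feasibility feedback, and agents that observe only local information.

## Appendix I: Proofs Pertaining to Algorithm 1

### A. Proof of Lemma 1

The vectors $\bar{\mathbf v}+\sigma\eta\mathbf v_j$ are nonzero elements of $\mathcal C$, so $\lambda_{j,\sigma}>0$. Their sum over all $(j,\sigma)$ is $2n\bar{\mathbf v}$. This gives statement i).

Since $\lambda_{j,1}+\lambda_{j,-1}=2\bar\lambda$, we have $\lambda_{j,\sigma}<2\bar\lambda$. Also

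$$
\bar{\mathbf v}+\sigma\rho\eta\mathbf v_j=(1-\rho)\bar{\mathbf v}+\rho(\bar{\mathbf v}+\sigma\eta\mathbf v_j).
$$

Hence $\mathbf z_{j,\sigma}$ is a convex combination of $\bar{\mathbf x}$ and $\mathbf x_{j,\sigma}$, in which the latter has weight

$$
\frac{\rho\lambda_{j,\sigma}}{(1-\rho)\bar\lambda+\rho\lambda_{j,\sigma}}\le2\rho .
$$

Average over the list, and use statement i) to rewrite the weight on $\bar{\mathbf x}$ in excess of $1-2\rho$. This gives statement ii). ∎

### B. Proof of Lemma 2

We show by induction that the $y_j$ remain valid and linearly independent, and that $s\ge\Delta$ on $\mathcal P$. These properties hold initially, when $s=\Delta\lambda$.

Let $\Gamma$ be the absolute determinant of the matrix $[y_j(\mathbf p)]$, whose columns are indexed by $\mathbf p\in\{\mathbf e_1,\dots,\mathbf e_d,\mathbf 0\}$. Initially $\Gamma=\Delta^nd^{-d}\ge(\Delta/n)^n$. The entries are nonnegative, and column $\mathbf p$ sums to $s(\mathbf p)$. Hadamard's inequality and the AM–GM inequality therefore give

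$$
\Gamma\le\prod_{\mathbf p}s(\mathbf p)\le(\Lambda/n)^n. \tag{5}
$$

**Effect of a cut.** Suppose that $w$ is valid and $w(\bar{\mathbf v}+\sigma\eta\mathbf v_j)<0$. Some coefficient of $w$ is positive. Otherwise $w$ would vanish on the full-dimensional set $\mathcal P$, and hence everywhere. So the scaling in Line 3 is possible.

All multipliers $1-\theta w_i$ are positive, so the new functionals are valid. Their sum is $s-\theta w+\theta w=s$. The new $y_l$ equals $y_l+\theta\sum_{i\ne l}w_iy_i$ in terms of the old basis. Thus $\Gamma$ is multiplied by $\prod_{i\ne l}(1-\theta w_i)$.

Put $P=\sum_{i\ne l}\max\{w_i,0\}\le n-1$ and $Q=\sum_i\max\{-w_i,0\}$. The separation inequality gives

$$
1+P-Q<\eta|w_j|\le\eta\max\{1,Q\}.
$$

If $Q\le n$, it follows that $Q\ge P+1/2$. If $Q>n$, the same conclusion is immediate. Therefore

$$
\prod_{i\ne l}(1-\theta w_i)\ge(1-\theta P)(1+\theta Q)\ge1+\frac\theta2-\theta^2P\Big(P+\frac12\Big)\ge1+\frac1{16n^2}.
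$$

A cut thus raises $\ln\Gamma$ by at least $1/(32n^2)$. Since it leaves $s$ unchanged, (5) also shows that every certification phase terminates.

**Effect of a learning phase.** Write $u_j=u(\mathbf v_j)$, so that $u=\sum_ju_jy_j$. Since $\bar\lambda\,s(\bar{\mathbf x})=s(\bar{\mathbf v})=n$, we have $\bar\lambda\le n/\Delta$. In one round, the value of $u$ at each list point changes by at most $2G$. We have

$$
u_j=\frac{u(\bar{\mathbf v}+\rho\eta\mathbf v_j)-u(\bar{\mathbf v}-\rho\eta\mathbf v_j)}{2\rho\eta},
$$

and the two vectors are positive multiples of list points, with multipliers summing to $2\bar\lambda$. So in one round $u_j$ changes by at most

$$
\frac{2G\bar\lambda}{\rho\eta}\le\frac{4n^2G}{\rho\Delta}=\delta .
$$

Consequently $\mu:=\max_j|u_j|$ never exceeds $2\delta\le1/2$. On $\mathcal P$ we therefore have $s+u=\sum_j(1+u_j)y_j\ge s/2$.

Line 7 replaces $s$ by $s+u+\Delta\lambda$ and keeps every $y_j$ valid. Hence $s\ge\Delta$ is preserved. Summing these replacements over the epochs gives the identity in (3). This proves statement i).

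By its definition, $u$ is nonnegative on the list. Therefore $\sum_iu_i\pm\rho\eta u_j\ge0$ for all $j$, that is,

$$
\sum_iu_i\ge\rho\eta\,\mu .
$$

At the end of an epoch, $\delta\le\mu\le2\delta$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$
\sum_i\ln(1+u_i)\ge\mu(\rho\eta-n\mu)\ge\frac{\delta\rho\eta}2=\frac{\rho^2}{32n^3}.
$$

This is the increase of $\ln\Gamma$ from the rescaling in Line 7. An index $l$ with $\lambda(\mathbf v_l)>0$ exists because $\bar\lambda>0$. Adding $\Delta\lambda$ to $y_l$ multiplies $\Gamma$ by a further factor $1+\Delta\lambda(\mathbf v_l)/(1+u_l)>1$.

In particular, $\Gamma$ stays positive, which completes the induction. By (5), the total increase of $\ln\Gamma$ is at most $n\ln(\Lambda/\Delta)$. This proves statement ii). ∎

### C. Proof of Theorem 1

Let epoch $k$ have $T_k$ rounds. By (2) and the Cauchy–Schwarz inequality,

$$
\sum_k\max_{\mathbf z\in\mathcal Z_k}g^{(k)}(\mathbf z)-\sum_tg^t(\mathbf x^t)\le4G\sum_k\sqrt{T_k\ln(2n)}\le4G\sqrt{KT\ln(2n)}.
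$$

Together with (3), this gives (4).

Now suppose that $|g^t|\le G$ on all of $\mathcal P$. Every completed epoch has at least one round, so $K\le T+1$. Applying (3) at the start of the current epoch gives $s\le(T+1)\Delta+2GT\le3T\Delta$ on $\mathcal P$. Hence $\Lambda/\Delta\le3nT$, and Lemma 2 ii) bounds $K$ and $C$. Each execution of Line 2 makes at most $2n$ calls and leads either to a cut or to a learning phase. So there are at most $2n(K+C)$ calls. ∎

## Appendix II: Proofs Pertaining to the Bandit Algorithms

Throughout this appendix, $\mathcal T$ is the set of operating rounds and $O$ is an optimal set in hindsight. Whether $t\in\mathcal T$ is determined before round $t$.

### A. Proof of Theorem 2

Let $\ell^t$ be the linear function with $\ell^t(\mathbf 1_S)=f^t(S)$. By Lemma 1, the set executed in an operating round has conditional mean $\frac12\tilde{\mathbf x}^t+\frac12\bar{\mathbf x}=\mathbf x^t$. The conditional mean of $g^t$ is

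$$
\frac12\sum_{j,\sigma}\frac{\lambda_{j,\sigma}}{2n\bar\lambda}\,4n^2\bar\lambda\,\sigma\,\ell^t(\mathbf x_{j,\sigma})\,y_j
=n\sum_{j,\sigma}\sigma\,\ell^t(\bar{\mathbf v}+\sigma\eta\mathbf v_j)\,y_j
=\sum_j\ell^t(\mathbf v_j)\,y_j=\ell^t .
$$

At every list point, $0\le y_j\le(1+\rho\eta)/((1-\rho)\bar\lambda)\le2/\bar\lambda$. Thus $|g^t|\le8n^2=G$ on the list, and Lemma 2 applies.

Take expectations in (3) at the end of the horizon. Since $\ell^t\ge0$ on $\mathcal M$, every $\mathbf p\in\mathcal M$ satisfies

$$
\mathbb E[s(\mathbf p)]\le2\big((T+1)\Delta+GT\big)\le6T\Delta .
$$

Jensen's inequality gives $\mathbb E[\ln(\Lambda/\Delta)]\le\ln(6nT)$. By Lemma 2 ii), $\mathbb E[K+C]=\mathcal O(N^4\log(NT))$. The expected number of tests is therefore at most $\mathrm{poly}(N)\log T$, which bounds $\mathbb E[\mathcal V_T]$.

Each test adds at most one to the regret. By unbiasedness, (4) and Jensen's inequality, the operating rounds contribute

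$$
\mathbb E\sum_{t\in\mathcal T}\big(g^t(\mathbf 1_O)-g^t(\mathbf x^t)\big)\le\Delta\,\mathbb E[K]+4G\sqrt{\mathbb E[K]\,T\ln(2n)} .
$$

The sum of the two contributions is at most $\mathrm{poly}(N)\sqrt{T\log T}$. ∎

### B. Proof of Lemma 3

The derivative $\partial_bF$ is an average of marginal values of $b$, so it lies between $(1-c)f(b)$ and $f(b)$. This proves statement i).

**A pointwise inequality.** For any sets $O$ and $Z$, submodularity and the curvature bound give

$$
\sum_{b\in O\setminus Z}f(b\mid Z)\ge f(O\cup Z)-f(Z)\ge f(O)-f(Z)+(1-c)\sum_{b\in Z\setminus O}f(b).
$$

Also $f(b\mid Z-b)\ge(1-c)f(b)$ for $b\in O\cap Z$, and $\sum_{b\in Z}f(b)\ge f(Z)$. Hence

$$
\sum_{b\in O}f(b\mid Z-b)\ge f(O)-cf(Z).
$$

Fix $B$ and put $\psi(z)=F(z\mathbf 1_B)$. Let $Z$ keep each element of $B$ independently with probability $z$. Taking expectations and integrating over $z$ yields

$$
\sum_{b\in O}\phi_b(B)\ge\alpha_cf(O)-c\int_0^1e^{c(z-1)}\psi(z)\,dz .
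$$

Integration by parts gives

$$
\sum_{b\in B}\phi_b(B)=\int_0^1e^{c(z-1)}\psi'(z)\,dz=f(B)-c\int_0^1e^{c(z-1)}\psi(z)\,dz .
$$

Subtracting, we obtain

$$
f(B)+\sum_{b\in O}\phi_b(B)-\sum_{b\in B}\phi_b(B)\ge\alpha_cf(O). \tag{6}
$$

**The walk.** Let $B_0,\dots,B_H$ be the states of the walk when it is run for $H$ steps. A step removes a uniform element of the current base and inserts each $b$ with probability $\bar x_b/N$. Thus

$$
\mathbb E[\mathbf 1_{B_{h+1}}]=(1-1/N)\,\mathbb E[\mathbf 1_{B_h}]+\bar{\mathbf x}/N,
$$

and every $B_h$ has mean $\bar{\mathbf x}$.

Let $\Phi(S)=\int_0^1e^{c(z-1)}F(z\mathbf 1_S)\,dz/z$. By multi-linearity, $\Phi(S+b)-\Phi(S)=\phi_b(S)=\phi_b(S+b)$ for $b\notin S$. By statement i), $\Phi(S)$ exceeds the modular function $\alpha_c(1-c)\sum_{b\in S}f(b)$ by an amount between $0$ and $cW(f)$. Since $B_0$ and $B_H$ have the same mean,

$$
\mathbb E[\Phi(B_H)-\Phi(B_0)]\le cW(f).
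$$

A step from $B$ that inserts $b$ changes $\Phi$ by $\phi_b(B-\pi(b))-\phi_{\pi(b)}(B)$, where $\pi=\pi_{J,B}$. Average this over $h$, $J$ and $b$. The law of $D_b$ in Line 3 is exactly the conditional law of $B-\pi(b)$ given that $b$ is inserted. Therefore

$$
\frac1N\Big(\langle\bar{\mathbf g},\bar{\mathbf x}\rangle-\mathbb E\sum_{b\in B}\phi_b(B)\Big)=\frac{\mathbb E[\Phi(B_H)-\Phi(B_0)]}{H}\le\frac{cW(f)}H. \tag{7}
$$

Finally, $D_b\subseteq B$ implies $\bar g_b\ge\mathbb E[\phi_b(B)]$ by submodularity. Combining this with (6) and (7) proves statement ii). ∎

### C. Proof of Theorem 3

**Violations.** Every set executed in an operating round is a subset of a set known to be independent. The functions passed to $\mathcal L_a$ are bounded by $1$ on $\mathcal M_a$, and $|\mathcal E_a|+1\le N$. By Theorem 1, each $\mathcal L_a$ starts at most $\bar K$ epochs and makes $\mathrm{poly}(N)\log T$ oracle calls. Each epoch reserves a further $(m+1)(H+N)N^2$ rounds. So the number of non-operating rounds never exceeds a deterministic bound

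$$
T_0\le\mathrm{poly}(N)\,\log T\,\ln(2\bar K).
$$

If $\ln T\le2^N$, then $\ln(2\bar K)=\mathcal O(N)$, and hence $\mathcal V_T\le T_0\le\mathrm{poly}(N)\log T$. Otherwise $\mathcal V_T\le2^N\le\ln T$.

**The right guess.** We may assume that $\mathrm{OPT}>0$. By subadditivity, some $a\in O$ has $\sum_tf^t(a)\ge\mathrm{OPT}/N$. Fix this $a$, and put $O'=O-a$ and $f_a^t(S)=f^t(S+a)-f^t(a)$.

The function $f_a^t$ on $\mathcal E_a$ satisfies the hypotheses of Lemma 3, and $\mathbf 1_{O'}\in\mathcal M_a$. With $W^t=W(f^t)$, we have $W(f_a^t)\le W^t$. Since all singletons are independent,

$$
\sum_tW^t\le N\cdot\mathrm{OPT}. \tag{8}
$$

In what follows, $\bar{\mathbf x}$, $\tilde{\mathbf x}^t$ and $\mathbf x^t$ refer to $\mathcal L_a$. Let $\bar{\mathbf g}^t$ be the vector of Lemma 3 for $f_a^t$ at the current $\bar{\mathbf x}$. Let $\hat{\mathbf g}^t$ be the corresponding empirical average over the current query pool. If $\mathcal E_a=\emptyset$, then $O=\{a\}=P_a^t$, and (9)–(11) below hold trivially.

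**Value of the proposal.** Let $\mathcal F$ be generated by the random choices in all query pools, the choices among Lines 4–6, and the draws in Line 6. Every run of Algorithm 2 occupies a fixed number of rounds, and no proposal is ever used to update a copy of CLL. Hence $\mathcal T$ and the trajectories of all copies of CLL are $\mathcal F$-measurable. Conditionally on $\mathcal F$, the current action sample still has the law produced by Algorithm 2 at $\bar{\mathbf x}$.

Consider any random set $S\subseteq\mathcal E_a$ with mean $\mathbf x$, and put $\xi=\sum_bx_bf_a^t(b)$. The curvature bound gives $(1-c)\xi\le\mathbb E[f_a^t(S)]\le\xi$. Lemma 3 i) and (1) give $(1-2c)\xi\le\langle\bar{\mathbf g}^t,\mathbf x\rangle\le\xi$. Therefore

$$
-cW^t\le\mathbb E[f_a^t(S)]-\langle\bar{\mathbf g}^t,\mathbf x\rangle\le2cW^t .
$$

The set $P_a^t-a$ has mean $\mathbf x^t$, and it uses the action sample except with probability $2\varepsilon$. Replacing the action sample by this mixture lowers the displayed difference by at most $6\varepsilon cW^t$. Since $N/H=\varepsilon$, Lemma 3 ii) gives, for $t\in\mathcal T$,

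$$
\mathbb E[f^t(P_a^t)\mid\mathcal F]+\langle\bar{\mathbf g}^t,\mathbf 1_{O'}-\mathbf x^t\rangle\ge\alpha_cf^t(O)+(1-\alpha_c)f^t(a)-7\varepsilon cW^t. \tag{9}
$$

**Error of the query pool.** The length of an epoch depends on its pool, so $\hat{\mathbf g}^t$ may be biased. We control it by a maximum over the epochs.

Fix $t$ and $b$. Let $\zeta_k$ be the error of the pool of epoch $k$ in estimating $\mathbb E[\phi_b(D_b)]$ for the fixed function $f_a^t$. Put $\zeta_k=0$ if the sampling of that pool never begins. If the horizon ends during the sampling, complete it fictitiously.

Given the history before the sampling, $\zeta_k$ is a centered average of $m$ independent variables. By Lemma 3 i), they lie in an interval of length at most $cf^t(b)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, which needs no independence across $k$, give

$$
\mathbb E\max_{k\le\bar K}|\zeta_k|\le cf^t(b)\sqrt{\frac{\ln(2\bar K)}{2m}}\le\varepsilon cf^t(b).
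$$

Every coordinate of $\mathbf 1_{O'}-\mathbf x^t$ lies in $[-1,1]$. Summing over $b$ yields

$$
\mathbb E\Big[\mathbb 1\{t\in\mathcal T\}\,\big|\langle\hat{\mathbf g}^t-\bar{\mathbf g}^t,\mathbf 1_{O'}-\mathbf x^t\rangle\big|\Big]\le\varepsilon cW^t. \tag{10}
$$

**Regret of the learners.** In an operating round, regard the function passed to $\mathcal L_a$ as zero if nothing is passed. Its conditional mean is then $\frac{\gamma}{4N^2}\langle\hat{\mathbf g}^t,\cdot\rangle$. The learner advances at most $\gamma T$ times in expectation. By (4) and Jensen's inequality,

$$
\mathbb E\sum_{t\in\mathcal T}\langle\hat{\mathbf g}^t,\mathbf 1_{O'}-\mathbf x^t\rangle\le E_1:=\frac{4N^2}\gamma\Big(32N^4\varepsilon^{-2}\bar K+4\sqrt{\bar K\gamma T\ln(2N)}\Big). \tag{11}
$$

Let $\mathbf q^t$ be the master's weights, and put $Y=\mathbb E\sum_{t\in\mathcal T}\sum_{a'}q^t_{a'}f^t(P_{a'}^t)$. Given the history and the proposals, the vector passed to the master has mean $\frac\gamma{2N}(f^t(P^t_{a'}))_{a'}$. So (2) gives

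$$
\mathbb E\sum_{t\in\mathcal T}f^t(P_a^t)-Y\le E_2:=\frac{8N}\gamma\sqrt{\gamma T\ln N}. \tag{12}
$$

**Combining the bounds.** The quantity $\alpha_cf^t(O)+(1-\alpha_c)f^t(a)$ is at most one, so omitting the non-operating rounds loses at most $T_0$. Sum (9) over $t\in\mathcal T$ and use (1), (8) and (10)–(12). We obtain

$$
Y\ge\Big(\alpha_c+\frac c{3N}-8\varepsilon cN\Big)\mathrm{OPT}-T_0-E_1-E_2=\Big(\alpha_c+\frac c{6N}\Big)\mathrm{OPT}-T_0-E_1-E_2 .
$$

The expected reward is at least $(1-\gamma)Y$. Since $\alpha_c+c/(6N)\le1$,

$$
\mathbb E[\mathcal R_T^{\alpha_c}]\le\Big(\gamma-\frac c{6N}\Big)\mathrm{OPT}+T_0+E_1+E_2 .
$$

The first term is zero unless $\gamma=T^{-1/3}$, in which case it is at most $T^{2/3}=\sqrt{T/\gamma}$. Because $\gamma T\ge T^{2/3}\ge\ln T$, the other terms are at most $\mathrm{poly}(N)\sqrt{T\log T/\gamma}$. Substituting $1/\gamma=\min\{6N/c,T^{1/3}\}$ completes the proof. ∎

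## Appendix III: Proofs Pertaining to the Lower Bound

### A. Proof of Theorem 4

**Parameters.** Let $\tau=\lceil16/\alpha\rceil$. Phase $q$ has length $T_q=\lceil8R/\alpha\rceil\tau^{q-1}$, so the earlier phases have total length at most $T_q/(\tau-1)\le\alpha T_q/8$. Let $Q$ be the number of complete phases that fit in $T$ rounds. If $C_\alpha$ is large enough, then $Q\ge2$ and $Q=\Theta_\alpha(L)$.

Put $\omega=\lceil2\log_2Q\rceil$ and $r=\tau^2\omega$. A *block* is a copy of $[r]\times[6\tau^2]$. It contains sets $\mathcal W_1,\dots,\mathcal W_Q$ of size $r$ whose pairwise intersections have size at most $\omega$. To see this, take the graphs of $Q$ independent uniform maps $[r]\to[6\tau^2]$. Two of them agree in at least $\omega$ places with probability at most

$$
\binom r\omega(6\tau^2)^{-\omega}\le(e/6)^\omega\le Q^{-2},
$$

and a union bound over the pairs applies.

**A matroid on a block.** For $X\subseteq[Q]$, write $\mathcal W(X)=\bigcup_{q\in X}\mathcal W_q$. Define

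$$
\varphi(j)=2\tau\omega j-\omega\binom j2 .
$$

Then $\varphi(j)\ge\tau\omega j$ for $0\le j\le2\tau$. Given bits $\beta_1,\dots,\beta_Q$, call $X$ *active* if $|X|\le2\tau$ and $\beta_q=1$ for all $q\in X$. Declare $S$ independent if

$$
|S|\le r\quad\text{and}\quad|S\cap\mathcal W(X)|\le\varphi(|X|)\ \text{ for every active }X. \tag{13}
$$

This family is nonempty and closed under taking subsets. To verify the exchange axiom, let $S$ and $S'$ be independent with $|S|<|S'|$. Call an active $X$ *tight* if $S$ meets its constraint with equality. The empty set is tight. A tight $X$ has $\varphi(|X|)\le|S|<r$, so $|X|<\tau$. If $X$ and $X'$ are tight, then $X\cup X'$ is active, and

$$
\begin{aligned}
|S\cap\mathcal W(X\cup X')|&\ge\varphi(|X|)+\varphi(|X'|)-\varphi(|X\cap X'|)-\omega\,|X\setminus X'|\,|X'\setminus X|\\
&=\varphi(|X\cup X'|).
\end{aligned}
$$

Hence $X\cup X'$ is tight, and some tight set $X^\star$ contains all the others. Since $|S'\cap\mathcal W(X^\star)|\le|S\cap\mathcal W(X^\star)|$, some $b\in S'\setminus S$ lies outside $\mathcal W(X^\star)$. Then $S+b$ satisfies (13). So (13) defines a matroid.

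If $\beta_q=0$, then $\mathcal W_q$ is independent, because $|\mathcal W_q\cap\mathcal W(X)|\le\omega|X|\le\varphi(|X|)$ for every active $X$.

**The instances.** Take the direct sum of $M=\lfloor N/(6\tau^2r)\rfloor$ blocks, with sets $\mathcal W_{i,q}$ and independent fair bits $\beta_{i,q}$ for $i\in[M]$. The remaining elements are unconstrained and have no value. If $C_\alpha$ is large enough, then $M\ge1$ and $M=\Omega_\alpha(N/\ln L)$. During phase $q$ the objective is

$$
f(S)=\frac1{Mr}\sum_{i=1}^M|S\cap\mathcal W_{i,q}| .
$$

Instance $q$ follows phases $1,\dots,q$ and has zero objectives afterwards. Up to the end of phase $q$, the algorithm behaves identically on instances $q$ and $Q$.

**Exposing the bits.** We expose the bits only when they are needed. Suppose that $S$ is executed. A *threat* is a pair $(i,X)$ with $|X|\le2\tau$ such that, in block $i$, the set $S$ has more than $\varphi(|X|)$ elements of $\mathcal W(X)$.

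If $S$ has more than $r$ elements in some block, or if all bits of some threat are already exposed as ones, then $S$ is dependent and we expose nothing. Otherwise, as long as some threat has no bit exposed as zero, we *probe* it by exposing its remaining bits. If they are all ones, the probe *succeeds* and we stop. In that case $S$ is dependent. If no probe succeeds, then $S$ is independent.

The feedback is determined by the exposed bits, so the unexposed bits remain independent and fair. A probe exposes at most $2\tau$ bits and succeeds with conditional probability at least $4^{-\tau}$. Each round has at most one successful probe, and such a round is a violation. Let $Y_q$ be the number of $i$ for which $\beta_{i,q}$ is exposed by the end of phase $q$. On instance $Q$, it follows that

$$
\mathbb E[\mathcal V_T]\ge\frac{4^{-\tau}}{2\tau}\sum_{q=1}^Q\mathbb E[Y_q]. \tag{14}
$$

**Low regret forces exposure.** Suppose that an executed independent set has more than $\varphi(1)=2r/\tau$ elements of $\mathcal W_{i,q}$. Then $(i,\{q\})$ is a threat, so $\beta_{i,q}$ has been exposed. Hence every reward in phase $q$ is at most

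$$
\frac2\tau+\frac{Y_q}M\le\frac\alpha8+\frac{Y_q}M .
$$

On the other hand, the union of the sets $\mathcal W_{i,q}$ with $\beta_{i,q}=0$ is independent. So $\mathbb E[\mathrm{OPT}]\ge T_q/2$ on instance $q$. Averaging the regret guarantee over the bits gives

$$
R\ge T_q\Big(\frac\alpha2-\frac\alpha8-\frac\alpha8-\frac{\mathbb E[Y_q]}M\Big).
$$

Since $R\le\alpha T_q/8$, we obtain $\mathbb E[Y_q]\ge\alpha M/8$. By (14), $\mathbb E[\mathcal V_T]=\Omega_\alpha(MQ)=\Omega_\alpha(NL/\ln L)$ on average over the bits. The bound therefore holds for some fixed choice of the bits. ∎

### B. Proof of Proposition 1

**The algorithm.** Keep counters $X_b$, initially equal to one. In every round, independently with probability $\varepsilon$, execute a uniform singleton $\{b\}$ and add its reward to $X_b$.

Draw independent uniform numbers $U_b\in[0,1)$ once, and give $b$ the priority

$$
\lfloor\varepsilon^{-1}\ln X_b+U_b\rfloor-U_b .
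$$

Let $B$ be the greedy base in order of decreasing priority. When the priority of $b$ rises, the new greedy base is contained in $B+b$. Running the greedy algorithm on $B+b$ takes at most $N$ tests, and at most one of them fails. These updates are queued and performed in the rounds without singleton exploration. In such a round, if no update is pending, execute $B$.

**Violations.** Each priority rises at most $1+\varepsilon^{-1}\ln(1+T)$ times. Including the initial greedy run, there are $\mathcal O(N\varepsilon^{-1}\log T)$ violations and $\mathcal O(N^2\varepsilon^{-1}\log T)$ tests.

**Regret.** The counters are independent of the $U_b$. For fixed counters $\mathbf X$, the priority of $b$ equals $\varepsilon^{-1}\ln X_b-V_b$, where the $V_b$ are independent and uniform on $[0,1)$. So $B$ is a maximum-weight base for the weights $X_be^{-\varepsilon V_b}$. Let $\Psi(\mathbf X)$ be its expected weight, and let $p_b(\mathbf X)=\mathbb P(b\in B)$. For $0\le h\le1$,

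$$
\Psi(\mathbf X+h\mathbf e_b)-\Psi(\mathbf X)\le h\,p_b(\mathbf X+h\mathbf e_b)\le h\,p_b(\mathbf X)+\frac1\varepsilon\ln\frac{X_b+h}{X_b}.
$$

The first inequality evaluates the new base at the old weights. The second bounds the total variation distance between two shifted uniform distributions.

Sum this inequality over the exploration rounds and take expectations. Initially $\Psi\le N$. At the end, $\mathbb E[\Psi]\ge e^{-\varepsilon}\varepsilon\,\mathrm{OPT}/N$. Writing $B^t$ for the greedy base at the start of round $t$, we obtain

$$
e^{-\varepsilon}\frac\varepsilon N\mathrm{OPT}-N\le\frac\varepsilon N\,\mathbb E\sum_tf^t(B^t)+\frac N\varepsilon\ln(1+T).
$$

The expected reward is at least $(1-\varepsilon)\,\mathbb E\sum_tf^t(B^t)$ minus the number of tests. Since $(1-\varepsilon)e^{-\varepsilon}\ge1-2\varepsilon$, the regret bound follows. ∎
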